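\documentclass[aps,amsmath,onecolumn,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How fast can a small quantum system learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many likelihood queries a quantum device needs to process $L$ observations and report the mean and covariance of a $D$--dimensional posterior within error $\epsilon$. Wiebe and Granade gave the bound $\tilde O(LD^2/(\epsilon Z))$, where the acceptance probability $Z$ is usually exponentially small in $L$. We show that the complexity is $\tilde\Theta(\sqrt{L\Lambda R}\,\min\{D/\epsilon,1/\epsilon^2\})$, where $R=O(1/Z)$ bounds the ratio of posterior to prior and $\Lambda$ measures how badly the model fits. For every model, $\Lambda$ is logarithmic with high probability when the data come from that model. We also achieve a linear dependence on $D/\epsilon$ with polylogarithmically many qubits, where earlier methods use order $D^2$ qubits. If a constant multiple of some member of a polynomial--size classical family dominates the posterior, then this small device is as fast, up to logarithms, as a quantum computer of any size.
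\end{abstract}
\maketitle

\section{Introduction}

A register of $\log N$ qubits can hold a distribution over $N$ hypotheses. It is much less clear how quickly such a register can absorb evidence and report what it has learned. Given a prior $P$ and observations $E_1,\ldots,E_L$, Bayes' rule prescribes the posterior
\begin{equation}
\pi(x)=\frac{P(x)w(x)}{\langle P,w\rangle},\qquad w(x)=\prod_{k=1}^L\ell_k(x),\qquad \ell_k(x)=P(E_k|x).
\end{equation}
We ask how many likelihood evaluations are needed to prepare $\pi$ as a quantum state, or to find its low--order moments.

Wiebe and Granade~\cite{WG} studied both tasks using quantum rejection sampling~\cite{ORR,LYC}. Their Theorem~1 shows that a blackbox update needs $\Omega(\sqrt N)$ queries. Their Theorem~2 gives a \emph{semi--classical} update, which returns the posterior mean and covariance. For observables of unit range, it costs
\begin{equation}
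\tilde O\left(\frac{LD^2}{\epsilon Z}\right),\qquad Z=\frac{\langle P,w\rangle}{\prod_k\Gamma_k},\label{eq:old}
\end{equation}
where $\Gamma_k$ is a known upper bound on $\ell_k$.

Later tools improve on this. Suppose that $\pi\le RP$. One can compute $w$ with $L$ queries, amplify the rejection step, and then use the multiple--observable estimator of Huggins et al.~\cite{Huggins} or a multivariate mean estimator~\cite{CHJ,Tang}. This takes $\tilde O(L\sqrt R\,D/\epsilon)$ queries and order $D^2$ qubits, and is the best general high--precision bound that we know of. With polylogarithmically many qubits, the dependence on $D$ returns to $D^2$. Quantum Markov chain methods~\cite{HW,Ozgul} can be faster, but they assume rapid mixing or smoothness. Two issues remain: whether the cost must be linear in the amount of data, and whether the better scaling in $D$ requires a large device.

We address both. Our main result (Theorems~\ref{thm:semi} and~\ref{thm:lower}) is that semi--classical updating has query complexity
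\begin{equation}
\tilde\Theta\left(\sqrt{L\Lambda R}\;Q\right),\qquad Q=\min\{D/\epsilon,\,1/\epsilon^2\}.\label{eq:new}
\end{equation}
The parameter $\Lambda$ records how much better a mixture of two hypotheses explains the data than any single hypothesis does. Under the assumptions of~\eqref{eq:old}, our bound is $\tilde O(\sqrt{L/Z}\,D/\epsilon)$. If the data come from the model, then $\Lambda=O(\log N)$ with high probability, however small $Z$ is and without any smoothness assumption. We then show (Theorem~\ref{thm:small}) that polylogarithmically many qubits suffice for $\tilde O(\sqrt{L\Lambda}\,RD/\epsilon)$ queries. If the device also knows an adequate family of classical models, its cost falls to $\tilde O(\sqrt{L\Lambda}\,(Q+\sqrt{R/\epsilon}))$, which is optimal in that setting for devices of any size.

\section{Quantum Bayesian updating}

We begin with the task of preparing the posterior.

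\begin{definition}
A quantum Bayesian update with error $\epsilon$ outputs a state within trace distance $\epsilon$ of $\ket\pi=\sum_x\sqrt{\pi(x)}\ket x$.
\end{definition}

Write $w_*=\max_xw(x)$, which we take to be positive. We make three assumptions.
\begin{enumerate}
\item The hypotheses are $N$ points of $[-1,1]^D$, not necessarily distinct. The prior is positive and is known classically, as it is when it is prepared from a stored model.
\item The likelihoods are multiples of $2^{-b}$ in $[0,1]$, given by an oracle $O_E\ket{k,x,z}=\ket{k,x,z\oplus\ell_k(x)}$.
\item Numbers $R\ge2$ and $\lambda\ge0$ are known such that, for all $x$ and $y$,
\begin{equation}
\pi(x)\le RP(x),\qquad \prod_{k=1}^L\frac{\ell_k(x)+\ell_k(y)}2\le e^\lambda w_*.\label{eq:promise}
\end{equation}
We put $\Lambda=\min\{L,1+\lambda\}$.
\end{enumerate}
The index $k$ may be in superposition. One evaluation of $P(E|x)$ on a coherently loaded $E_k$ provides such a query. If $k$ must be classical, our upper bounds hold with $\sqrt{L\Lambda}$ replaced by $L$, since the phases in Lemma~\ref{lem:phase} can be applied one at a time.

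As in~\cite{WG}, the cost is the number of queries. Other gates and classical computation are not charged. The tilde hides powers of $\log(bLRD/\epsilon)$. A learner is \emph{small} if it uses $O(b+\log N)+\tilde O(1)$ qubits.

The third assumption is weaker than knowing the $\Gamma_k$ and a lower bound on $Z$.

\begin{lemma}\label{lem:misfit}
The values $R=\max\{2,1/Z\}$ and $\lambda=\ln(1/Z)$ always satisfy~\eqref{eq:promise}. If the observations are drawn independently under some hypothesis $x_0$ of the model, then $\lambda=\ln(N^2/\delta)$ is valid with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Both $w_*$ and the product in~\eqref{eq:promise} are at most $\prod_k\Gamma_k=\langle P,w\rangle/Z\le w_*/Z$. This gives the first claim. For the second, each factor $(\ell_k(x)+\ell_k(y))/(2\ell_k(x_0))$ has expectation at most one, and hence so does their product. Apply Markov's inequality, take a union bound over $(x,y)$, and use $w(x_0)\le w_*$.
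\end{proof}

For example, consider a coin whose bias is equally likely to be $1/3$ or $2/3$. Typical data give $Z=2^{-\Theta(L)}$, whereas $R=2$ and $\Lambda=O(1)$. Averaging two densities is a familiar device in the theory of maximum likelihood~\cite{vdG}. Here it will control the cost of a quantum summation.

We use the following standard tools. A circuit \emph{encodes} a matrix if that matrix is its block between specified values of its ancillas. Products and convex combinations of encoded matrices can be encoded. Below, $\xi$ is the allowed error.
\begin{enumerate}
\item[(a)] Amplitude estimation~\cite{BHMT} distinguishes success probability at most $p$ from at least $2p$ with $O(p^{-1/2}\log(1/\xi))$ uses of a circuit and its inverse. If the probability is at least $p$, the same number of uses suffices to estimate it to constant relative error, or to prepare the successful branch unitarily within error $\xi$~\cite{YLC}.
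\item[(b)] For $0<\rho\le1$, uniform singular value amplification~\cite{GSLW} replaces every singular value $\sigma\le\rho$ of an encoded matrix by $\sigma/(2\rho)\pm\xi$ and preserves the singular vectors. It takes $O(\rho^{-1}\log(1/(\rho\xi)))$ uses and $O(1)$ extra qubits.
\item[(c)] For an encoded Hermitian $H$, the unitary $e^{itH}$ can be applied within error $\xi$ with $O(|t|+\log(1/\xi))$ uses and $O(1)$ extra qubits~\cite{GSLW}.
\end{enumerate}

Fix $\kappa=C\ln(bLRD/\epsilon)$ for a large constant $C$. Call an error \emph{negligible} if it is at most $e^{-\Omega(\kappa)}$ times a fixed polynomial in these parameters. We run every tool with negligible error. Our algorithms make polynomially many calls, so for large $C$ the total error is far below $\epsilon/R$.

To avoid infinite logarithms, we treat an oracle answer of zero as $\varsigma=e^{-\kappa}2^{-bL}/L$. This changes a product of $L$ numbers in $[0,1]$ by at most $L\varsigma\le e^{-\kappa}w_*$. Hence $w_*$ is unchanged, $R$ remains valid, and $\lambda$ grows by at most one. The altered hypotheses have posterior mass at most $Re^{-\kappa}$, which is negligible. The \emph{deficit}
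\[
d(x)=\ln\frac{w_*}{w(x)}
\]
now lies between $0$ and $d_{\max}=L\ln(1/\varsigma)$.

For a reference hypothesis $y$, put
\[
u_k(x)=\ln\frac{\ell_k(x)}{\ell_k(y)},\qquad U(x)=\sum_ku_k(x)=d(y)-d(x).
\]
We have $\cosh(u_k/2)=(\ell_k(x)+\ell_k(y))/(2\sqrt{\ell_k(x)\ell_k(y)})$, and $\min\{|u|,u^2\}\le9\ln\cosh(u/2)$ for all real $u$. Thus~\eqref{eq:promise} gives
\begin{equation}
\sum_k\min\{|u_k|,u_k^2\}\le9\left(\lambda+1+\frac{d(x)+d(y)}2\right).\label{eq:key}
\end{equation}
In words, two hypotheses that both fit the data must agree closely on most individual observations. The next lemma turns this agreement into a speedup. It combines dyadic splitting~\cite{Heinrich,Montanaro} with the conversion of probabilities into phases~\cite{GAW}.

\begin{lemma}\label{lem:phase}
Let $V\ge1$, and let each angle $\vartheta_k(x)\in[-\pi,\pi]$ be computable with $O(1)$ queries. With $\tilde O(\sqrt{LV})$ queries and negligible error, a small learner can apply a diagonal unitary whose entry is $\exp(i\sum_k\vartheta_k(x))$ whenever $\sum_k\vartheta_k(x)^2\le V$.
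\end{lemma}
\begin{proof}
Sort the indices into $O(\log 2L)$ classes by sign and by the condition $h/2<|\vartheta_k|\le h$, for $h=\pi,\pi/2,\ldots$. Stop at the first $h\le L^{-1/2}$, and include all smaller angles in that level. For each class $I$, let
\[
p(x)=\frac1{Lh}\sum_{k\in I}|\vartheta_k(x)|.
\]
A uniform superposition over $k$ and a controlled rotation raise a flag with amplitude $\sqrt{p(x)}$, using $O(1)$ queries.

If $\sum_k\vartheta_k^2\le V$, then $p(x)\le\rho^2:=\min\{1,4V/(Lh^2)\}$. Indeed, $\rho=1$ at the last level, and $|I|\le4V/h^2$ at the others. Apply (b) and multiply the result by its adjoint. With $\tilde O(1/\rho)$ queries, this encodes a real diagonal matrix with entry $p(x)/(4\rho^2)$ for all such $x$.

Now apply (c) for time $\pm4\rho^2Lh$, according to the sign of the class. This gives the phase of the class at cost $\tilde O(1/\rho+\rho Lh)=\tilde O(\sqrt{LV})$. Doing so for every class proves the claim.
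\end{proof}

We next use these phases to measure $U(x)$ with Gaussian noise. The noise has the same law for every $x$, so it cancels on normalization after we exponentiate.

\begin{lemma}\label{lem:pointer}
Let $0<\beta\le1$ and $\beta d(y)\le2\kappa$. Let $h_x:\mathbb R\to[0,1]$ be known measurable functions, and let $G$ be a centered Gaussian of variance $1/\kappa$. With $\tilde O(\sqrt{L\Lambda})$ queries, a small learner can encode a real diagonal matrix whose entries differ negligibly from
\[
t(x)\,\E\,h_x(\beta U(x)+G).
\]
Here $0\le t(x)\le1$, and $t(x)=1$ whenever $\beta d(x)\le2\kappa$.
\end{lemma}
\begin{proof}
Let $V(x)=\sum_k\min\{1,\beta^2u_k^2\}$ and $V_0=\min\{L,9(\lambda+1+2\kappa)\}$. Since $\min\{1,\beta^2u^2\}\le\beta\min\{|u|,u^2\}$, inequality~\eqref{eq:key} shows that $V(x)\le V_0$ whenever $\beta d(x)\le2\kappa$.

The ratio $V(x)/L$ is the success probability of an $O(1)$--query circuit. By (a), we can therefore distinguish $V(x)\le V_0$ from $V(x)\ge2V_0$ with $\tilde O(\sqrt L)$ queries. Run this test coherently, flag the first answer, and reverse the test. Up to negligible error, this encodes a diagonal matrix $t$ with entries in $[0,1]$, equal to one in the first case and zero in the second. It remains to encode the expectation correctly when $V(x)\le2V_0$.

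Take a pointer with a real Gaussian wavefunction of position variance $1/\kappa$. Its momentum $\tau$ has variance $\kappa/4$. Multiplication by $e^{-i\tau\beta U(x)}$ shifts its position by $\beta U(x)$. The expectation of $h_x$ in the shifted state is the required number.

Discard the momenta with $|\tau|>\kappa$, and round $\tau$ in the phase to a grid of spacing $e^{-\kappa}/d_{\max}$. Both changes are negligible. The pointer then stays in the span of the restrictions of its initial wavefunction to the grid cells, so it fits in $O(\kappa)$ qubits. The compression of $h_x$ to this span is a known operator between $0$ and $1$, which we encode without queries.

For the shift, apply Lemma~\ref{lem:phase} to the pair $(x,\tau)$, with $\vartheta_k=-\tau\beta u_k$ reduced modulo $2\pi$. These angles satisfy $\sum_k\vartheta_k^2\le\kappa^2V(x)\le2\kappa^2V_0=\tilde O(\Lambda)$. Prepare the pointer, shift it, apply the encoded $h_x$, and undo the shift and the preparation. The resulting block is diagonal and Hermitian. Multiplying it by $t$ completes the proof.
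\end{proof}

The learner does not initially know a good reference $y$. It finds one by lowering a temperature, as in quantum simulated annealing~\cite{HW}, but without using a Markov chain.

\begin{theorem}\label{thm:update}
A small learner can perform a quantum Bayesian update with $\tilde O(\sqrt{L\Lambda R})$ queries. More precisely, a calibration of that cost, which fails with negligible probability, yields a unitary of that cost which prepares $\ket\pi$ with negligible error.
\end{theorem}
\begin{proof}
Suppose that $\beta d(y)\le s\le2\kappa$, and apply Lemma~\ref{lem:pointer} with $h_x(v)=\min\{1,e^{(v-s-1)/2}\}$. Since $\beta U(x)\le s$, the cap matters only when $G>1$, which has a negligible effect. The factor $t(x)$ differs from one only where the entry is $O(e^{-\kappa})$. Up to negligible error, the entries are therefore $e^{1/(8\kappa)}e^{(\beta U(x)-s-1)/2}$.

Applying this matrix to the prior state gives amplitudes proportional to $\sqrt{P(x)e^{-\beta d(x)}}$, with success probability
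\begin{equation}
A=e^{1/(4\kappa)}e^{\beta d(y)-s-1}\langle P,e^{-\beta d}\rangle\ge\frac{e^{\beta d(y)-s-1}}R.\label{eq:A}
\end{equation}
The inequality holds because $\langle P,e^{-\beta d}\rangle\ge\langle P,e^{-d}\rangle\ge1/R$.

Start with any $y$ and with $\beta=2^{-\lceil\log_2d_{\max}\rceil}$. Then proceed as follows.
\begin{enumerate}
\item Set $s=2\kappa$.
\item Use (a) to distinguish $A\le1/(20R)$ from $A\ge1/(10R)$. If the first answer is returned, decrease $s$ by one and repeat this step.
\item Use (a) to prepare the successful branch. If $\beta=1$, stop. Otherwise, measure it to obtain a new $y$, double $\beta$, and return to step 1.
\end{enumerate}

We check that the condition $\beta d(y)\le s$ is preserved. It holds initially. If step 2 decreases $s$, then $A<1/(10R)$, and~\eqref{eq:A} gives $\beta d(y)<s-1$. In particular $s$ stays nonnegative, so step 2 ends after $O(\kappa)$ tests, with $A>1/(20R)$. The hypothesis measured in step 3 has $\beta d(y)>\kappa$ with probability at most $Re^{-\kappa}$, up to negligible error. The condition thus holds again after doubling.

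There are $O(\kappa)$ temperatures, and every test or preparation uses Lemma~\ref{lem:pointer} $\tilde O(\sqrt R)$ times. At $\beta=1$, the prepared state is $\ket\pi$.
\end{proof}

Together with Lemma~\ref{lem:misfit}, this shows that a uniform prior on $N$ hypotheses can be updated on $L$ observations from the model using $\tilde O(\sqrt{NL})$ queries. The likelihood function may be arbitrary.

\section{Semi--classical Bayesian updating}

We now turn to extracting a classical description of the posterior.

\begin{definition}
A semi--classical update with error $\epsilon$ outputs estimates of all the moments $\E_\pi x_i$ and $\E_\pi x_ix_j$. With probability at least $2/3$, every estimate is within $\epsilon$ of its true value.
\end{definition}

These estimates give the covariance within $3\epsilon$ in the max--norm. Our algorithms treat the $M=O(D^2)$ observables as arbitrary functions into $[-1,1]$. The range parameter in~\cite{WG} can therefore be restored by rescaling $\epsilon$.

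\begin{theorem}\label{thm:semi}
A semi--classical update can be performed with $\tilde O(\sqrt{L\Lambda R}\,Q)$ queries.
\end{theorem}
\begin{proof}
Calibrate as in Theorem~\ref{thm:update}. By Hoeffding's inequality, measuring $O(\epsilon^{-2}\log2D)$ copies of the resulting state suffices. Alternatively, Theorem~1 of~\cite{Huggins} estimates $M$ observables of norm at most one, each within $\epsilon/2$, using $\tilde O(\sqrt M/\epsilon)$ calls to a state preparation unitary and its inverse. It succeeds with probability $2/3$, which we raise by taking medians. Use the cheaper method.
\end{proof}

The estimator of~\cite{Huggins} keeps a register for each observable, so this learner is not small. We avoid those registers by changing the state. Moments are quadratic in the amplitudes $\sqrt{Pw}$ of the posterior. Unnormalized moments, however, are \emph{linear} in the vector with amplitudes $\sqrt P\,w$. They depend only on its projection onto a known $M$--dimensional subspace, which can be learned by tomography.

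The next lemma adapts the unbiased tomography and refinement method of Chen, Gily\'en and de Wolf~\cite{CGW} to this projection.

\begin{lemma}\label{lem:overlap}
Let $a_1,\ldots,a_M\in\mathbb R^N$ be known vectors of norm at most one. Suppose that a circuit prepares $v\in\mathbb R^N$ as its unnormalized successful branch. With probability $9/10$, all the overlaps $\langle a_j,v\rangle$ can be estimated within $\eta<1$ using $O(\log NM)$ extra qubits and
\[
O\left(\min\{\sqrt M/\eta,\,1/\eta^2\}\,\mathrm{polylog}(M/\eta)\right)
\]
controlled uses of the circuit and its inverse.
\end{lemma}
\begin{proof}
By padding, assume that $2\le M\le N$. Choose a real $M\times N$ matrix $\Phi$ with orthonormal rows whose row space contains all the $a_j$. We may assume that every entry of every $\Phi a_j$ is $O(\sqrt{\log M/M})$. Indeed, by concentration on the sphere, this holds with positive probability after multiplying $\Phi$ by a random orthogonal matrix. Put $z=\Phi v$, so that $\langle a_j,v\rangle=\langle\Phi a_j,z\rangle$.

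Suppose that we know a vector $\hat z$ in the unit ball with $\|z-\hat z\|\le\rho$. Initially, $\hat z=0$ and $\rho=1$. We can encode $(z-\hat z)/2$ with one use of the circuit. By (b), we can then encode $r=(z-\hat z)/(2\rho)$, to any inverse polynomial accuracy, with $\tilde O(1/\rho)$ uses.

Use a control qubit to interfere this preparation with a preparation of the uniform state, and measure. The successful outcome with sign $\pm$ and index $i$ has probability $(M^{-1/2}\pm r_i)^2/4$. Record the vector $Y=\pm2\rho\sqrt M\,e_i$ for that outcome, and $Y=0$ for an unsuccessful one. Then
\[
\E Y=z-\hat z,\qquad\|Y\|\le2\rho\sqrt M,\qquad|\langle\Phi a_j,Y\rangle|=O(\rho\sqrt{\log M}).
\]

The mean of $n$ samples has expected Euclidean error at most $2\rho\sqrt{M/n}$. By the bounded differences inequality, $n=O(M\log(1/\delta))$ makes this error at most $\rho/2$ with probability $1-\delta$. Add the sample mean to $\hat z$ and project onto the unit ball. This halves $\rho$ at cost $\tilde O(M/\rho)$.

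Repeat while $\rho>\eta\sqrt M$. There are $O(\log(1/\eta))$ rounds, of total cost $\tilde O(\sqrt M/\eta)$, and there are none if $\eta\sqrt M\ge1$. Finally, draw $\tilde O(\rho^2/\eta^2)$ more samples, with mean $\bar Y$. By Hoeffding's inequality, every $\langle\Phi a_j,\hat z+\bar Y\rangle$ is then within $\eta$ of its target. This last round costs $\tilde O(\rho/\eta^2)$, where $\rho\le\min\{1,\eta\sqrt M\}$.
\end{proof}

Semi--classical updating is meant for posteriors that can be modeled by a classical family, such as Gaussians with discretized parameters. The learner can also use this family in place of the prior for importance sampling. It need not know in advance which member is suitable. In the next theorem, we include $\log(2|\mathcal F|)$ among the parameters inside $\kappa$ and the tilde.

\begin{theorem}\label{thm:small}
Let $\mathcal F$ be a known finite family of distributions, and let $R'\in[1,R]$ be known. Suppose that $\pi\le R'F$ for some $F\in\mathcal F$. Then a small learner can perform a semi--classical update with
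\[
\tilde O\left(\sqrt{L\Lambda}\left[\min\left\{\frac{R'D}\epsilon,\frac{R'^2}{\epsilon^2}\right\}+\sqrt{\frac R\epsilon}\,\log(2|\mathcal F|)\right]\right)
\]
queries. In particular, taking $\mathcal F=\{P\}$ shows that $\tilde O(\sqrt{L\Lambda}\,RD/\epsilon)$ queries always suffice.
\end{theorem}
\begin{proof}
Calibrate as in Theorem~\ref{thm:update}, and keep the final reference $y$. Estimating $A$ in~\eqref{eq:A} gives a number $B$ such that $\gamma=\langle P,e^U\rangle/B\in[1,2]$. Keep a list of surviving members of $\mathcal F$, initially all of them, and let $P'$ be their average. Define
\[
X(x)=U(x)+\ln\frac{P(x)}{BR'P'(x)}=\ln\frac{\gamma\pi(x)}{R'P'(x)},
\]
with $X=\infty$ where $P'=0$. Since $X-U$ is known, Lemma~\ref{lem:pointer} with $\beta=1$ applies to functions of $X+G$.

We first make $P'$ cover the posterior, using the halving rule of online learning~\cite{Littlestone}.
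\begin{enumerate}
\item Prepare $\ket\pi$, and apply Lemma~\ref{lem:pointer} with the indicator of $X+G>3$.
\item Amplify the successful branch with $\tilde O(\epsilon^{-1/2})$ repetitions, and measure. If this fails, stop.
\item Otherwise a hypothesis $x$ has been found. Keep only the members $F'$ with $F'(x)>2P'(x)$, update $P'$, and return to step 1.
\end{enumerate}

Hypotheses with $d(x)>2\kappa$ have negligible posterior mass. Step 1 therefore succeeds with probability at least $\pi(X\ge4)$, up to negligible error. Hence we may assume that $\pi(X\ge4)\le\epsilon/20$ when the procedure stops.

Except with negligible probability, a hypothesis found in step 3 has $X>2$ and was not altered by our treatment of zeros. It then satisfies $F(x)\ge\pi(x)/R'>2P'(x)$, so $F$ survives. By Markov's inequality, at most half of the list survives. Thus there are at most $\log_2(2|\mathcal F|)$ rounds, each of cost $\tilde O(\sqrt{L\Lambda R/\epsilon})$.

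Next, encode $\omega(x)=t(x)\,\E\min\{1,e^{X(x)+G-5}\}$. We can write
\[
P'(x)\omega(x)=\alpha\pi(x)\chi(x),\qquad\alpha=\frac{\gamma e^{1/(2\kappa)-5}}{R'},\qquad0\le\chi(x)\le1.
\]
If $X(x)<4$ and $d(x)\le2\kappa$, then $1-\chi(x)$ is negligible. Hence $\langle\pi,1-\chi\rangle\le\epsilon/10$. The distribution proportional to $\pi\chi$ is therefore within $\epsilon/10$ of $\pi$ in total variation, and its moments are within $\epsilon/5$ of those of $\pi$.

One use of this encoding prepares $v=\sum_x\sqrt{P'(x)}\,\omega(x)\ket x$. For $f\in\{1,x_i,x_ix_j\}$, the known vector $a_f=\sum_x\sqrt{P'(x)}f(x)\ket x$ has norm at most one, and
\[
\langle a_f,v\rangle=\alpha\langle\pi\chi,f\rangle.
\]
Apply Lemma~\ref{lem:overlap} with $\eta=e^{-5}\epsilon/(10R')\le\alpha\epsilon/10$. Divide each estimate by the one for $f=1$, whose true value is at least $0.9\alpha$. The resulting ratios have error at most $2\eta/(0.9\alpha-\eta)\le\epsilon/4$. The total error is below $\epsilon$, and the stated cost follows.
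\end{proof}

\section{Limits on Bayesian updating}

We now show that these costs are necessary. The proof uses Ambainis's adversary method~\cite{Ambainis} and a Hadamard encoding of the kind used for multivariate estimation~\cite{vA,CHJ}. One family of likelihood tables forces all the factors in~\eqref{eq:new} at once.

\begin{theorem}\label{thm:lower}
Let $L\ge1$, $D\ge2$, $R\ge2$, $\lambda\ge0$ and $\epsilon\le10^{-3}$, and put $T_0=\sqrt{L\Lambda/\log R}$. The following worst--case bounds hold even with a uniform prior and unlimited quantum memory.
\begin{enumerate}
\item A semi--classical update needs $\Omega(T_0\sqrt R\,Q)$ queries.
\item A quantum Bayesian update needs $\Omega(T_0\sqrt R)$ queries.
\item In the setting of Theorem~\ref{thm:small}, with $R'=2$ and $|\mathcal F|\le R/\epsilon$, a semi--classical update needs $\Omega(T_0(Q+\sqrt{R/\epsilon}))$ queries.
\end{enumerate}
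\end{theorem}
\begin{proof}
Choose powers of two $K\in[2,R]$ and $q\le D/2$, and integers $n\ge0$ and $J\ge1$, such that
\begin{equation}
(n+1)Jq\epsilon\le1/250.\label{eq:params}
\end{equation}
Put $m=\min\{\lfloor\lambda/\ln K\rfloor,\lfloor L/2\rfloor\}$. Every likelihood will equal $1$ or $1/K$. A hypothesis is \emph{live} if exactly $m$ of its likelihoods equal $1/K$, and \emph{dead} if exactly $m+1$ do.

Form $q^2$ groups, each containing $2n+1$ cells of $JK$ hypotheses. Each cell has at most one live hypothesis, and the rest are dead. Group $g$ has $n+z_g$ live hypotheses, where $z_g\in\{0,1\}$ is unknown. Place the hypotheses of group $g=(r,s)$ at $(H_r,H_s,0,\ldots,0)$, where $H_r$ is row $r$ of a $q\times q$ Hadamard matrix. Add $W_0=3(n+1)Jq^2$ fixed live hypotheses at the origin. Then $\pi\le KP$ and $w_*=K^{-m}\ge e^{-\lambda}$, so~\eqref{eq:promise} holds.

We first show that an update reveals most of the bits $z_g$. In units of $w_*$, group $g$ has weight
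\[
W_g=(2n+1)J+(n+z_g)(1-1/K).
\]
The total weight $W$, including the origin, lies in $[W_0,2W_0]$. Since $\E_\pi x_1^2=1-W_0/W$, the update gives an estimate of $W$ in this interval with error at most $4W_0\epsilon$.

The $q^2$ moments $\E_\pi x_ix_{q+j}$ are the image of the vector $(W_g/W)_g$ under $q$ times an orthogonal matrix. They determine that vector within Euclidean distance $\epsilon$. We thus obtain $(W_g)_g$ within $6W_0\epsilon$, and $z$ within $12W_0\epsilon\le0.144q$ by~\eqref{eq:params}. Rounding gets fewer than $q^2/10$ bits wrong. Allowing for failed updates, the average error probability per bit is at most $2/5$.

Now let $\mu$ be the following distribution on likelihood tables. The groups are independent, each $z_g$ is uniform, and the table of group $g$ is uniform given $z_g$. Join two tables by an edge if they differ in one likelihood. Every edge changes exactly one bit $z_g$. A table has
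\[
k_0=(n+1)JK(m+1)\qquad\text{or}\qquad k_1=(n+1)(L-m)
\]
edges in group $g$, according as $z_g=0$ or $z_g=1$. Purify the learner, write $\Psi_a$ for its state on table $a$, and define
\[
S=\sum_{\text{edges }\{a,a'\}}\sqrt{\mu(a)\mu(a')}\,|\langle\Psi_a,\Psi_{a'}\rangle|.
\]
Initially, $S=S_0:=q^2\sqrt{k_0k_1}/2$.

Suppose that an edge changes entry $i$, and let $\Pi_i$ project onto queries to that entry. One query changes the term of this edge by at most
\[
2\sqrt{\mu(a)\mu(a')}\,\|\Pi_i\Psi_a\|\,\|\Pi_i\Psi_{a'}\|\le\mu(a)\|\Pi_i\Psi_a\|^2+\mu(a')\|\Pi_i\Psi_{a'}\|^2.
\]
Each pair $(a,i)$ belongs to at most one edge. A query therefore changes $S$ by at most one.

At the end of the computation, draw an edge with probability proportional to $\sqrt{\mu(a)\mu(a')}$. Its group $g$ is uniform. By regularity, its endpoints have the laws $\mu(\cdot\,|z_g=0)$ and $\mu(\cdot\,|z_g=1)$. If the learner errs on $z_g$ with probabilities $e_0$ and $e_1$ at these endpoints, then their overlap is at most $\sqrt{1-(1-e_0-e_1)^2}$. Since $\E(e_0+e_1)\le4/5$, concavity gives $S\le\sqrt{24/25}\,S_0$. The number of queries is therefore
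\begin{equation}
\Omega(S_0)=\Omega\left(q^2(n+1)\sqrt{JK(m+1)(L-m)}\right)=\Omega\left(T_0\,q^2(n+1)\sqrt{JK}\right).\label{eq:adv}
\end{equation}

For claim 1, take $K>R/2$ and $J=1$. Take $q$ as large as possible subject to $q\le\min\{D/2,1/(250\epsilon)\}$, and put $n+1=\lfloor1/(250q\epsilon)\rfloor$. Then $q^2(n+1)=\Omega(Q)$.

For claim 2, take $K>R/2$, $q=J=1$ and $n=0$. Measuring a constant number of states within trace distance $10^{-3}$ of $\ket\pi$ gives the required moments within $1/250$. The argument above then applies with that accuracy.

For claim 3, the first construction with $K=2$ and $\mathcal F=\{P\}$ gives $\Omega(T_0Q)$. For the other term, take $K>R/2$, $q=1$, $n=0$ and $J=\lfloor1/(250\epsilon)\rfloor$. There are $JK+1\le R/\epsilon$ possible posteriors. Taking them as $\mathcal F$, we obtain $\Omega(T_0\sqrt{R/\epsilon})$ from~\eqref{eq:adv}.
\end{proof}

When $\lambda=0$, the middle expression in~\eqref{eq:adv} loses no logarithm. Claim 2 then extends the $\Omega(\sqrt N)$ bound of~\cite{WG} to $\Omega(\sqrt{NL})$. These instances also arise from data generated by the model. To see this, regard $\ell_k(x)$ as the success probability of a binary experiment. Any live hypothesis then produces $L$ successes with certainty.

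\section{Conclusion}

We have found the query complexity of both quantum and semi--classical Bayesian updating, up to logarithmic factors. It is governed by how far the evidence moves the prior and by how well the model fits. For data drawn from the model, the factor $L$ in the cost becomes $\sqrt L$, and the acceptance probability $Z$ plays no role. When $R'$ and $\log|\mathcal F|$ are polylogarithmic, Theorem~\ref{thm:small} meets the lower bound of Theorem~\ref{thm:lower} with a small device.

Two questions remain. First, for large $R$ and no adequate family, we have not shown that a small learner can match Theorem~\ref{thm:semi}. Theorem~\ref{thm:small} loses a factor of $\sqrt R$, while estimating the moments one at a time loses a factor of $D$. Second, our bounds count queries and qubits. The known projection in Lemma~\ref{lem:overlap} may require many gates, and it would be useful to identify model families for which it is also efficient.

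\end{document}
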